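# Can Labels Hurt in Out-of-Distribution Detection?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Adjacent OOD benchmark of Yang, Yu and Desell (2025) splits the $K$ classes of a dataset at random into $m$ in-distribution classes and $K-m$ out-of-distribution (OOD) classes. A detector that is blind to the labels scores at chance. We ask how far below chance a detector can fall by using the labels, even when it knows every in-distribution class density exactly. I) The worst-case expected AUROC of the maximum softmax probability of the Bayes classifier is exactly $1/(m(m+1))$, at every temperature. This value is approached by Gaussian classes on which the classifier and the unlabeled likelihood detector are both almost perfect. II) Every score that is monotone in the class likelihoods falls at most $O(\min\{m,K-m\}^{-1/2})$ below chance. The energy score attains this order at every temperature other than one. III) A scale-free score never falls below chance if and only if it ignores the labels. Scale-freeness is needed: the JointEnergy score uses the labels, and we prove that it never falls below chance.

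## 1 Introduction

A classifier in a safety-critical system must recognize inputs whose class was absent from its in-distribution (ID) training data. Yang et al. (2025) studied whether this can be done without labels. They identified *label blindness*, in which a representation learned from a surrogate task retains no label information. To expose it, they proposed the Adjacent OOD benchmark, which holds out a random set of classes. In their experiments, the supervised maximum softmax probability (MSP) outperforms most unlabeled methods.

The random split limits what can go wrong. An adversary who picks the OOD distribution can place it wherever the detector is most confident. Under a random split, the adversary picks the classes but cannot decide which are held out. A strictly blind detector then has expected AUROC $1/2$. One might expect a detector with perfect knowledge of the labeled ID distribution to do at least as well.

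This leads to our question: *can using labels be worse than being blind to them, and by how much?* The answer depends on how the class likelihoods are combined. Our contributions are:

- **The Label Inversion Theorem.** We determine the worst case of MSP for all $2\le m<K$. For a 75/25 split of 196 classes, the expected AUROC of an almost perfect Bayes classifier can approach $1/21756$, and cannot be lower.
- **A sharp rate for monotone scores.** Max logit, energy and all other monotone scores obey a distribution-free lower bound that tends to $1/2$ as both sides of the split grow. We show that its rate is optimal.
- **A characterization of safe scores.** Among scale-free scores, which include the standard softmax and logit scores, only those that ignore labels are guaranteed to reach chance. Outside this class, we prove the same guarantee for a labeled score.

## 2 Preliminaries

### 2.1 The Adjacent OOD Benchmark

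A *dataset* is a tuple $p=(p_1,\dots,p_K)$ of probability densities with respect to a $\sigma$-finite measure $\mu$. Classes have equal weight. The argument $x$ may be a raw input or any representation fixed before the split. For $a\in[0,\infty)^K$ and $S\subseteq[K]$, write $|a|=\sum_i a_i$ and $a_S=\sum_{i\in S}a_i$, and let $a|_S$ be the restriction of $a$ to $S$.

**Definition 2.1 (Score).** A score is a symmetric Borel function $F:[0,\infty)^m\to[-\infty,\infty)$. When the ID classes are $S$, the input $x$ receives the value $F(p(x)|_S)$. Larger values indicate ID. The score *ignores labels* if $F(a)$ depends only on $|a|$, so that it is a function of the unlabeled ID density.

Let $\sigma_S(a,b)$ be $+1$, $0$ or $-1$ according to whether $F(a|_S)$ is greater than, equal to or less than $F(b|_S)$.

**Definition 2.2 (Adjacent AUROC).** Draw a uniform $m$-element set $S\subset[K]$, a uniform $i\in S$ and a uniform $j\notin S$. Draw $X_i\sim p_i$ and $X_j\sim p_j$ independently. Define
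$$
\mathcal A(F;p)=\tfrac12+\tfrac12\,\mathbb E\,\sigma_S\big(p(X_i),p(X_j)\big),\qquad W_{K,m}(F)=\inf_{\mu,\,p}\mathcal A(F;p).
$$
We call $F$ *safe* if $W_{K,m}(F)=1/2$ for every $K>m$.

Thus $\mathcal A$ is the usual AUROC averaged over splits, with ties counted as one half. Strict label blindness is the case $p_1=\dots=p_K$. It gives $\mathcal A=1/2$, so $W_{K,m}\le1/2$ for every score.

### 2.2 Labeled and Unlabeled Scores

The Bayes classifier for the classes $S$ outputs the posterior $p(x)|_S/p(x)_S$. This is the minimal sufficient statistic for the ID label. We take its logits to be $\log p_i(x)$.

A **softmax score** has the form $F(a)=G(a/|a|)$, where $G$ is continuous and symmetric on the closed simplex, and $F(0)=-\infty$. It is a **confidence score** if the maximizers of $G$ are exactly the vertices. Examples are negative entropy, the top-two margin, and MSP (Hendrycks & Gimpel, 2017) at temperature $T>0$:
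$$
\mathrm{MSP}_T(a)=\frac{\max_i a_i^{1/T}}{\sum_i a_i^{1/T}}.
$$

A **homogeneous score** is real-valued, continuous, positive away from the origin, and satisfies $F(ta)=tF(a)$ for $t\ge0$. After exponentiation, which does not affect AUROC, max logit (Hendrycks et al., 2022) and the energy score (Liu et al., 2020) are homogeneous:
$$
\max_i a_i,\qquad E_T(a)=\Big(\sum_i a_i^{1/T}\Big)^{T}.
$$
The case $E_1(a)=|a|$ is the **unlabeled likelihood**.

We call a score **scale-free** if it is a softmax score or a homogeneous score. Such a score ranks inputs in the same way when a constant is added to all logits. A score is **monotone** if it is nondecreasing in each coordinate.

## 3 Worst-Case OOD Detection with Labels

This section states the results. The full proofs are in Appendix C.

### 3.1 Label Inversion Theorem

**Theorem 3.1 (Label Inversion).** *Let $2\le m<K$.*

*(a) For every $T>0$ and every dataset, $\mathcal A(\mathrm{MSP}_T;p)\ge\frac1{m(m+1)}$.*

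*(b) For every confidence score $F$ and $\varepsilon\in(0,1)$, there is a dataset with positive densities whose Bayes error is at most $\varepsilon$ on every split, and for which*
$$
\mathcal A(F;p)\le\frac1{m(m+1)}+\varepsilon,\qquad \mathcal A(E_1;p)\ge1-\varepsilon.
$$

*In particular, $W_{K,m}(\mathrm{MSP}_T)=\dfrac1{m(m+1)}$.*

Proofs are in Appendices C.1 and C.2.

Intuitively, confidence measures the gap between the best and second-best class. Suppose that the tails become rapidly thinner as the class index grows. A typical ID input is compared with the ID class that has the heaviest tail. An OOD input is assigned to that class and compared with the next one, whose tail is far thinner. The OOD input therefore receives the higher confidence. Isotropic Gaussians already have this behavior.

**Proposition 3.2 (Inversion for Gaussian Classes).** *Let $2\le m<K$, and let class $l$ be $\mathcal N(l\,e_l,\varepsilon^{2l}I)$ on $\mathbb R^K$. As $\varepsilon\to0$, the classification error tends to $0$ on every split, and for each $T>0$,*
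$$
\mathcal A(E_1;p)\to1,\qquad \mathcal A(\mathrm{MSP}_T;p)\to\frac1{m(m+1)}.
$$
*The same limits hold in expectation if the classifier and scores use isotropic Gaussians fitted by maximum likelihood to any fixed number $N\ge2$ of samples per class.*

The proof is in Appendix C.2.

### 3.2 Bounded Inversion for Monotone Scores

MSP can decrease when a class likelihood increases. Excluding this behavior changes the worst case completely.

**Theorem 3.3 (Sharp Rate for Monotone Scores).** *Let $1\le m<K$, $\rho=m/K$ and $n=\min\{m,K-m\}$.*

*(a) Every monotone score satisfies*
$$
W_{K,m}(F)\ \ge\ \frac12-\frac{\pi}{4\sqrt{(K-1)\rho(1-\rho)}}\ \ge\ \frac12-\frac{\pi}{2\sqrt n}.
$$

*(b) For each $T\ne1$ there are $c_T>0$ and $n_T$ such that $W_{K,m}(E_T)\le\frac12-c_T/\sqrt n$ whenever $n\ge n_T$.*

Proofs are in Appendices C.3 and C.4.

Monotonicity does not give $1/2$ exactly, because a class that raises the scores of its own samples can also raise the scores of held-out samples.

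### 3.3 Scores That Never Invert

**Theorem 3.4 (Safe Scale-Free Scores).** *Let $m\ge2$. A scale-free score is safe if and only if it ignores labels. More precisely:*

*(a) Positive multiples of $E_1$, and softmax scores with constant $G$, are safe.*

*(b) Every other homogeneous score has $\limsup_{K\to\infty}W_{K,m}(F)<1/2$.*

*(c) Every other softmax score has $W_{m+1,m}(F)<1/2$.*

The proof is in Appendix C.5.

One might now conjecture that every safe score ignores labels. This is false. Wang et al. (2021) introduced JointEnergy, the sum of the softplus of the logits, for multi-label classification. With logits $\log p_i+\log c$, it is
$$
J_c(a)=\sum_{i=1}^m\log(1+c\,a_i).
$$
For $m\ge2$, this is not a function of $|a|$.

**Theorem 3.5 (A Safe Use of Labels).** *The score $J_c$ is safe for every $c>0$ and $m\ge1$.*

The proof is in Appendix C.6.

### 3.4 Distinctions from the State-of-the-Art

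The failure of softmax confidence is well documented. The closest theoretical work is that of Narasimhan et al. (2024), who show that the MSP of the true posterior can fail when a designated class is unseen. Morteza & Li (2022) show that MSP and the Mahalanobis score are misaligned with the density of a Gaussian mixture. Pearce et al. (2021) and Li et al. (2025) explain how label uncertainty differs from novelty.

Failure on a designated split leaves open that other splits compensate. Theorem 3.1 shows that almost no compensation need occur, and determines exactly how much must occur. To our knowledge, the worst-case value, the rate for monotone scores, the characterization and the JointEnergy guarantee are new. Part (a) of Theorem 3.4 is elementary, and our contribution there is the converse.

## 4 Implications for the Adjacent OOD Benchmark

Table 1 evaluates our results at the class counts used by Yang et al. (2025), with $m$ the nearest integer to $3K/4$.

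**Table 1.** Worst-case Adjacent AUROC over all balanced datasets with the given class counts. The entries follow from the theorems and are not measurements.

| Score | $K=7,\ m=5$ | $K=101,\ m=76$ | $K=196,\ m=147$ |
|---|---|---|---|
| MSP, any temperature | $1/30$ | $1/5852$ | $1/21756$ |
| Any monotone score | bound is vacuous | $\ge0.31$ | $\ge0.37$ |
| Unlabeled likelihood | $1/2$ | $1/2$ | $1/2$ |
| JointEnergy | $1/2$ | $1/2$ | $1/2$ |

A poor benchmark result does not establish label blindness. In Proposition 3.2 the input almost determines the label, and the failure comes entirely from the score.

The table also shows why the score matters when supervised and unlabeled methods are compared. Replacing a self-supervised density method by supervised MSP changes both the representation and the score. Even if the first change helps, the second can remove almost all detection performance.

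## 5 Related Work

**Class-split evaluation.** Random class splits are also standard in open-set recognition (Neal et al., 2018). Vaze et al. (2022) find a strong empirical correlation between closed-set accuracy and open-set AUROC. Theorem 3.1 rules out a distribution-free version of this relation for confidence scores. Ascárate et al. (2026) observe that unlabeled detectors invert on particular held-out classes, and relate this to class overlap. The inversion in Theorem 3.1 survives averaging over splits and occurs as the overlap vanishes.

**Logit scores.** Hendrycks et al. (2022) recommend max logit over MSP when there are many classes. Theorems 3.1 and 3.3 support this advice in the worst case: at a fixed split ratio, the two values tend to $1/2$ and $0$, respectively.

**Distribution-free limits.** Zhang et al. (2021), Le Lan & Dinh (2021) and Fang et al. (2024) give impossibility results based on an unfavorable choice of OOD distribution or parametrization. These do not average over the roles of the classes. Bleakley & Ramdas (2026) study when chance can be beaten in a different problem, classification from one example per class.

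## 6 Discussion

### 6.1 Scope of the Guarantees

Our results concern the scoring of a fixed representation. They are consistent with the finding of Yang et al. (2025) that labels may be needed to learn a useful one.

The lower bounds assume exact class likelihoods and equal class weights. They hold on average over splits, and an individual split may be worse. Discriminative training determines logits only up to an input-dependent shift (see Burapacheep & Li, 2024). This shift does not affect softmax scores. For the other scores, our guarantees require logits that are log-densities with respect to a measure that does not depend on the split.

### 6.2 Future Research

We have not determined the best constant in Theorem 3.3 or the exact rate for max logit. A classification of safe scores without scale-freeness is also open.

## 7 Conclusion

Labels can hurt in OOD detection, even with exact densities and randomly chosen unseen classes. For MSP the expected AUROC can fall to $1/(m(m+1))$. For monotone scores, the largest possible loss relative to chance has order $\min\{m,K-m\}^{-1/2}$. Among scale-free scores, the loss is always zero exactly when the labels are ignored.

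# Appendix

## A Properties of the Adjacent AUROC

Throughout, $S$ is a uniform $m$-element subset of $[K]$ and $\rho=m/K$. We also use the notation $c_S=\sum_{i\in S}c_i$ for real vectors $c$. For $a,b\in[0,\infty)^K$, define
$$
Q(a,b)=\mathbb E_S\big[(a_S|b|-b_S|a|)\,\sigma_S(a,b)\big].
$$
This function is symmetric in $a$ and $b$.

**(P1) Centering.** Since $\mathbb E_S[a_S|b|-b_S|a|]=0$, adding a constant to $\sigma_S$ does not change $Q$. In particular, $Q=0$ if $\sigma_S$ does not depend on $S$.

**(P2) Pair formula.**
$$
\mathcal A(F;p)-\frac12=\frac1{4m(K-m)}\iint Q\big(p(x),p(y)\big)\,d\mu(x)\,d\mu(y).
$$

*Proof.* Put $a=p(x)$ and $b=p(y)$. By Definition 2.2, the left side equals
$$
\frac1{2m(K-m)}\iint\mathbb E_S\big[a_S(|b|-b_S)\sigma_S(a,b)\big]\,d\mu(x)\,d\mu(y).
$$
Average this with the expression obtained by exchanging $x$ and $y$, and use $\sigma_S(b,a)=-\sigma_S(a,b)$. ∎

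**(P3) Influence formula.** Let $X,Y$ be independent with density $|p|/K$. Let $u=p(X)/|p(X)|$ and $\sigma_S=\sigma_S(p(X),p(Y))$, and define
$$
D_i=\frac{\mathbb E_S[(\mathbf 1_{i\in S}-\rho)\sigma_S]}{\rho(1-\rho)}.
$$
Then $\mathbb E u_i=1/K$ and
$$
\mathcal A(F;p)-\frac12=\frac12\,\mathbb E\sum_i u_iD_i.
$$

*Proof.* The first claim is $\int p_i\,d\mu=1$. With $u'=p(Y)/|p(Y)|$, a change of measure gives
$$
\mathcal A(F;p)-\frac12=\frac{\mathbb E[u_S(1-u'_S)\sigma_S]}{2\rho(1-\rho)}.
$$
For each $S$, exchanging $X$ and $Y$ shows that $u_Su'_S\sigma_S$ and $\sigma_S$ have mean zero. We may therefore replace $u_S(1-u'_S)$ by $u_S-\rho=\sum_i u_i(\mathbf 1_{i\in S}-\rho)$. ∎

**(P4) Isolating a pair.** Let $F$ be homogeneous, let $a,b\in[0,\infty)^K$, and let $\delta>0$ satisfy $\delta(a_i+b_i)\le1/2$ for all $i$. Then some dataset has
$$
\mathcal A(F;p)-\frac12=\frac{\delta^2Q(a,b)}{2m(K-m)}.
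$$

*Proof.* Take three points of $\mu$-measure $\delta,\delta,\eta$. Give them the likelihood vectors $a$, $b$ and $c=(\mathbf 1-\delta a-\delta b)/\eta$. Every class density integrates to one.

The entries of $c$ are at least $1/(2\eta)$, and $F$ has a positive minimum on the simplex. Hence, for small $\eta$, the third point has the strictly highest score on every split. By (P1), the only terms that contribute to (P2) are $Q(a,b)$ and $Q(b,a)$. ∎

## B Theorems of Previous Work

We use the following special case of the central limit theorem for sampling without replacement.

**Theorem B.1 (Hájek, 1960).** *Consider a sequence of pairs $(K,m)$ with $v=m(K-m)/K\to\infty$. Let $c\in\mathbb R^K$ have uniformly bounded entries whose empirical variance tends to $s^2$. Then $(c_S-\mathbb E c_S)/\sqrt v$ converges in distribution to $\mathcal N(0,s^2)$.*

The variance of $c_S$ is exactly $vK/(K-1)$ times the empirical variance of $c$. This also covers the case $s=0$.

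## C Main Theorems and Proofs

### C.1 The Lower Bound for MSP (Theorem 3.1(a))

**Summary.** We draw one sample from each of $m+1$ classes and hide the labels. At most one assignment of labels makes all $m(m+1)$ comparisons wrong. If it exists, there is another assignment, at least as likely, that makes two comparisons right.

*Proof.*

**(C1) Reduction to $K=m+1$.** In Definition 2.2, condition on the set $S\cup\{j\}$. Within it, $(i,j)$ is a uniform ordered pair of distinct classes. Thus $\mathcal A$ is an average of Adjacent AUROCs of datasets with $m+1$ classes, and we may assume $K=m+1$.

**(C2) Hiding the labels.** Draw a uniform permutation $g$ of $[K]$. Given $g$, draw $Z_k\sim p_{g(k)}$ independently. Also draw independent uniform variables $V_k\in[0,1]$. Put $a_{kl}=p_l(Z_k)$. Conditional on $(Z,V)$, the probability of $g$ is proportional to
$$
L(g)=\prod_k a_{k,g(k)}.
$$

For each class $j$, let *ranking $j$* order the rows of the matrix $(a_{kl})$ by their $\mathrm{MSP}_T$ after column $j$ is deleted. Break ties in favor of larger $V_k$. These rankings depend only on $(Z,V)$. Define
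$$
N(g)=\sum_j\#\{\text{rows above row }g^{-1}(j)\text{ in ranking }j\}.
$$
This counts the correct comparisons, so $\mathbb EN=m(m+1)\mathcal A$. It suffices to prove $\mathbb E[N\mid Z,V]\ge1$.

If $N(g)=0$, then $g^{-1}(j)$ is the top row of ranking $j$ for every $j$. At most one permutation has this property. If none does, or if it has $L(g)=0$, we are done. Otherwise, renumber the rows so that it is the identity. Then $a_{jj}>0$, and row $j$ tops ranking $j$, for every $j$.

**(C3) A cycle of competing classes.** Any row $k\ne j$ stays nonzero when column $j$ is deleted. Since row $j$ ranks above it and $\mathrm{MSP}_T(0)=-\infty$, row $j$ also stays nonzero. Choose $r(j)\ne j$ maximizing $a_{jl}$ over $l\ne j$, so that $a_{j,r(j)}>0$. The map $r$ has no fixed point, so it has a cycle $C$ of length at least two.

Put $\tau=1/T$ and $R_j=\sum_{l\ne j,r(j)}a_{jl}^\tau$. Let $e(k,j)$ be the value of $1/\mathrm{MSP}_T-1$ for row $k$ with column $j$ deleted. Then
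$$
e(j,j)=\frac{R_j}{a_{j,r(j)}^\tau},\qquad e(j,r(j))\le\frac{R_j}{a_{jj}^\tau}.
$$
Since row $r(j)$ tops ranking $r(j)$,
$$
\frac{R_{r(j)}}{a_{r(j),r(r(j))}^\tau}=e(r(j),r(j))\le e(j,r(j))\le\frac{R_j}{a_{jj}^\tau}.\tag{1}
$$

Suppose that $R_j=0$ for some $j\in C$. By (1), $R$ then vanishes on all of $C$, and every comparison in (1) along $C$ is a tie. The tie-breaking rule gives $V_{r(j)}>V_j$ all around the cycle, which is impossible. So $R_j>0$ on $C$. Multiplying (1) over $C$ and cancelling gives
$$
\prod_{j\in C}a_{jj}\le\prod_{j\in C}a_{j,r(j)}.\tag{2}
$$

**(C4) Switching the labels.** Let $g'$ equal $r$ on $C$ and the identity elsewhere. By (2), $L(g')\ge L(\mathrm{id})$. For each $j\in C$, the row with label $r(j)$ under $g'$ is row $j$, which lies below row $r(j)$ in ranking $r(j)$. Hence $N(g')\ge|C|\ge2$.

Every permutation other than the identity has $N\ge1$. Therefore
$$
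\mathbb E[N\mid Z,V]-1\ \ge\ \frac{L(g')-L(\mathrm{id})}{\sum_gL(g)}\ \ge\ 0.\qquad∎
$$

### C.2 Datasets That Attain the Bound (Theorem 3.1(b) and Proposition 3.2)

**Summary.** We identify a ranking whose Adjacent AUROC is $1/(m(m+1))$. We then realize it on a finite set and with Gaussians.

*Proof.*

**(C1) The ranking.** Let $s_1<s_2$ be the two smallest elements of $S$. Define
$$
\ell(i)=\begin{cases}s_1,&i\in S\setminus\{s_1\},\\ s_2,&i=s_1\text{ or }i\notin S.\end{cases}
$$
Suppose that, at a sample of class $i$, the largest likelihood is $p_i$ and the others decrease with the class index. Then $\ell(i)$ is the second most likely class in $S$.

Suppose also that samples are ranked lexicographically by $(\ell(i),i)$, with larger pairs scoring higher. An ID class $i$ then beats an OOD class $j$ exactly when $i=s_1$ and $j<s_1$. Equivalently, $j$ and $i$ are the smallest and second smallest elements of $S\cup\{j\}$. This has probability $1/(m(m+1))$.

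**(C2) Arbitrary confidence scores.** Use counting measure on $[K]$. List the pairs $(l,i)$ with $l\ne i$ in increasing lexicographic order. If $(l,i)$ is the $k$th pair, set $p_l(i)=\eta_k$. Put the remaining mass of $p_l$ at the point $l$.

Set $\eta_0=1/2$ and $\eta_1=\varepsilon/(2K)$. For a probability vector $q$, write $d(q)=1-\max_lq_l$. For $k\ge2$, choose $\eta_k\in(0,\eta_{k-1})$ so small that
$$
G(q')>G(q)\quad\text{whenever}\quad d(q')\le\frac{m\eta_k}{\eta_{k-1}}\ \text{ and }\ d(q)\ge\frac{\eta_{k-1}}m.\tag{3}
$$
This is possible by compactness, because $G$ is continuous and is maximized exactly at the vertices.

We have $p_l(l)\ge1-\varepsilon/2>1/2$, so the likelihoods at the point $i$ are ordered as in (C1). Suppose that $(\ell(i),i)$ is the $k$th pair. Among the classes in $S$, the second largest likelihood at $i$ is $\eta_k$, and the largest lies in $[\eta_{k-1},1]$. The posterior $q$ at $i$ therefore satisfies
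$$
\eta_k/m\le d(q)\le m\eta_k/\eta_{k-1}.
$$
By (3), the points are ranked as in (C1).

With probability at least $1-\varepsilon$, both test samples equal their class indices. This gives the bound on $\mathcal A(F;p)$. On the same event, $E_1$ exceeds $1/2$ at the ID sample and is at most $m\eta_1<1/2$ at the OOD sample. Finally, predicting class $l$ at the point $l$ has error at most $\varepsilon/2$ on every split. This proves Theorem 3.1(b).

**(C3) Gaussians.** Write each training or test sample of class $l$ as $l\,e_l$ plus $\varepsilon^l$ times a standard normal vector. Fix these normal vectors. The fitted mean is $l\,e_l+O(\varepsilon^l)$. The fitted variance is $\xi_l\varepsilon^{2l}$, where $\xi_l$ does not depend on $\varepsilon$ and is almost surely positive. The true parameters have the same form with $\xi_l=1$.

For either set of densities, a test sample $X_i$ satisfies
$$
\log p_i(X_i)=Ki\log(1/\varepsilon)+O(1),\qquad
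\log p_l(X_i)=-(1+o(1))\frac{i^2+l^2}{2\xi_l\varepsilon^{2l}}\quad(l\ne i).
$$
For small $\varepsilon$, the likelihoods are thus ordered as in (C1). In particular, the ID sample is classified correctly. Moreover, $E_1$ tends to infinity at the ID sample and to zero at the OOD sample.

The gap between the two largest logits in $S$ is
$$
\Delta_i=(1+o(1))\frac{i^2+\ell(i)^2}{2\xi_{\ell(i)}\varepsilon^{2\ell(i)}},
$$
and $e^{-\Delta_i/T}\le1/\mathrm{MSP}_T-1\le m\,e^{-\Delta_i/T}$. If $(\ell(i),i)$ is lexicographically larger than $(\ell(j),j)$, then $\Delta_i-\Delta_j\to\infty$. So the ranking is eventually that of (C1). Dominated convergence proves Proposition 3.2. ∎

### C.3 The Lower Bound for Monotone Scores (Theorem 3.3(a))

**Summary.** A rearrangement inequality lets us bound the harmful influence of each class by a quantity that does not depend on $X$. We can then average the posterior of $X$. Step (C3) adapts the standard Cauchy–Schwarz bound on sums of influences (O'Donnell, 2014, Chapter 2).

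*Proof.* Use the notation of (P3). Fix $Y$ and number the classes so that $p_1(Y)\ge\dots\ge p_K(Y)$. This numbering does not depend on $X$. Now fix $X$, put $\psi_i=-D_i$, and let $\psi_1^*\ge\dots\ge\psi_K^*$ be the decreasing rearrangement of $\psi$.

**(C1) If $l<i$ and $u_l\le u_i$, then $\psi_l\ge\psi_i$.** Take a split that contains $l$ but not $i$, and replace $l$ by $i$. By symmetry and monotonicity of $F$, the score of $X$ does not decrease and the score of $Y$ does not increase. So $\sigma_S$ does not decrease. Pairing the splits in this way gives $\mathbb E_S[(\mathbf 1_{i\in S}-\mathbf 1_{l\in S})\sigma_S]\ge0$, which is $D_i\ge D_l$.

**(C2) We have $\sum_iu_i\psi_i\le\sum_iu_i\psi_i^*$.** Fix $t\ge0$ and write $U=\{i:u_i>t\}=\{i_1<\dots<i_k\}$. Let $\theta_s$ be the $s$th largest of the values $\psi_i$ with $i\in U$.

Choose $s$ elements of $U$ at which $\psi\ge\theta_s$. One of them, say $i$, satisfies $i\ge i_s$. There are $i_s-s$ indices $l<i_s$ outside $U$. Each has $l<i$ and $u_l\le t<u_i$, so (C1) gives $\psi_l\ge\psi_i\ge\theta_s$.

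At least $i_s$ entries of $\psi$ are therefore at least $\theta_s$, which means $\psi^*_{i_s}\ge\theta_s$. Summing over $s$ gives $\sum_{i\in U}\psi_i\le\sum_{i\in U}\psi_i^*$. Integrating over $t\ge0$ proves the claim.

**(C3) Bounding $\psi_i^*$.** Let $H$ index the $i$ largest entries of $\psi$. The count $|S\cap H|$ has mean $\rho i$ and variance $\rho(1-\rho)\,i(K-i)/(K-1)$. Since $|\sigma_S|\le1$,
$$
\psi_i^*\le\frac1i\sum_{l\in H}\psi_l
=-\frac{\mathbb E_S[(|S\cap H|-\rho i)\sigma_S]}{i\rho(1-\rho)}
\le\frac{\sqrt{(K-i)/i}}{\sqrt{(K-1)\rho(1-\rho)}}.
$$

**(C4) Averaging.** The last bound does not depend on $X$, and $\mathbb E_Xu_i=1/K$. Also,
$$
\frac1K\sum_{i=1}^K\sqrt{\frac{K-i}{i}}\le\int_0^1\sqrt{\frac{1-t}{t}}\,dt=\frac\pi2.
$$
Hence, for every $Y$,
$$
\mathbb E_X\sum_iu_i\psi_i\le\frac{\pi}{2\sqrt{(K-1)\rho(1-\rho)}}.
$$
Now (P3) gives the first inequality of the theorem. The second follows from $(K-1)\rho(1-\rho)\ge n/4$. ∎

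### C.4 Sharpness for the Tempered Energy Score (Theorem 3.3(b))

**Summary.** We construct two inputs whose score difference is negatively correlated, across splits, with the difference in their posterior probabilities of being ID.

*Proof.* Put $\tau=1/T\ne1$. A *type* is a pair $(\alpha,\beta)$, giving the likelihoods of one class at the two inputs. For each type, put $w=\alpha^\tau-\beta^\tau$ and $z=\alpha-2\beta$.

**(C1) Three types.** Since $\tau\ne1$, there is a $\theta>0$ with $(3^\tau-1)\theta^{\tau-1}=1/4$. Put $w_1=(3/2)^\tau-1>0$. For $t>0$, consider the following weighted types.

| $(\alpha,\beta)$ | $w$ | $z$ | weight |
|---|---|---|---|
| $(3/2,\ 1)$ | $w_1$ | $-1/2$ | $1$ |
| $(3\theta t,\ \theta t)$ | $\theta t^\tau/4$ | $\theta t$ | $(1+4w_1t^{1-\tau})/(\theta t)$ |
| $(0,\ t)$ | $-t^\tau$ | $-2t$ | $(1/4+2w_1t^{1-\tau})/t$ |

The weighted sums of $w$ and of $z$ are both zero. The weighted sum of $wz$ is $-w_1/2+O(t+t^\tau)$. Fix $t$ small enough that this is negative, and normalize the weights to probabilities $\nu_1,\nu_2,\nu_3$. Then
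$$
\mathbb E_\nu w=0,\qquad \mathbb E_\nu\alpha=2\,\mathbb E_\nu\beta>0,\qquad \mathbb E_\nu[wz]<0.
$$

**(C2) The limit over splits.** Take any sequence of pairs $(K,m)$ with $n\to\infty$. Put $v=m(K-m)/K$, which lies in $[n/2,n]$. Give $\nu_rK+O(1)$ classes the type $r$, and let $a,b$ be the resulting likelihood vectors. For each class $i$, let $w_i=a_i^\tau-b_i^\tau$ and $\zeta_i=(a_i|b|-b_i|a|)/K$. Then
$$
Q(a,b)=K\,\mathbb E_S[\zeta_S\operatorname{sgn}w_S].
$$
We have $\mathbb E\zeta_S=0$ and $\mathbb Ew_S=O(1)$. On each type, $\zeta_i$ converges to $(\mathbb E_\nu\beta)z$.

By Theorem B.1 and the Cramér–Wold device, $(w_S,\zeta_S)/\sqrt v$ converges in distribution to a centered Gaussian pair $(Z_1,Z_2)$ with
$$
\operatorname{Var}Z_1=\mathbb E_\nu w^2>0,\qquad \operatorname{Cov}(Z_1,Z_2)=\mathbb E_\nu\beta\cdot\mathbb E_\nu[wz]<0.
$$
The variables $\zeta_S/\sqrt v$ are bounded in $L^2$, and $Z_1\ne0$ almost surely. Hence
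$$
\frac{Q(a,b)}{K\sqrt v}\to\mathbb E[Z_2\operatorname{sgn}Z_1]=\sqrt{\frac2\pi}\,\frac{\operatorname{Cov}(Z_1,Z_2)}{\sqrt{\operatorname{Var}Z_1}}<0.
$$

**(C3) The dataset.** Apply (P4) with a $\delta$ that depends only on the three types. It gives $\mathcal A-\frac12=\delta^2Q(a,b)/(2Kv)$. Along every sequence with $n\to\infty$, the quantity $\sqrt v\,(\mathcal A-\frac12)$ thus tends to the same negative constant. Since $v\le n$, the claim follows. ∎

### C.5 Characterization of Safe Scale-Free Scores (Theorem 3.4)

**Summary.** If a homogeneous score disagrees with the likelihood on one comparison, an exponential tilt of the class types makes such disagreements dominate. Softmax scores are handled by cyclic datasets.

*Proof.* A homogeneous score ignores labels exactly when it is a positive multiple of $E_1$. A softmax score ignores labels exactly when $G$ is constant. It therefore suffices to prove (a), (b) and (c).

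**(C1) Part (a).** If $G$ is constant, an ID sample almost surely receives the highest possible score, so $\mathcal A\ge1/2$.

For $E_1$, it suffices by (P2) to show $Q(a,b)\ge0$. If $a$ or $b$ is zero, then $Q=0$. Otherwise, we may assume by symmetry that $\lambda=|a|/|b|\ge1$. By (P1),
$$
Q(a,b)=|b|\,\mathbb E_S[(a_S-\lambda b_S)(\sigma_S-1)].
$$
Whenever $\sigma_S<1$, we have $a_S\le b_S\le\lambda b_S$. So every term is nonnegative.

**(C2) Part (b): amplifying a disagreement.** Let $F$ be homogeneous and not a multiple of $E_1$. Then $F$ takes two different values on the simplex. Slightly shrinking the point with the higher value gives $\alpha,\beta\in[0,\infty)^m$ and $\lambda\in(0,1)$ with
$$
F(\alpha)>F(\beta),\qquad |\alpha|<\lambda|\beta|.
$$
Regard $(\alpha_r,\beta_r)$, for $r\in[m]$, as class types, and put $d_r=\alpha_r-\lambda\beta_r$. For a word $\omega\in[m]^m$, define
$$
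d(\omega)=\sum_{k=1}^m d_{\omega_k},\qquad
\sigma(\omega)=\operatorname{sgn}\big(F(\alpha_{\omega_1},\dots,\alpha_{\omega_m})-F(\beta_{\omega_1},\dots,\beta_{\omega_m})\big).
$$
Let $\nu_r$ be the probabilities proportional to $e^{-\theta d_r}$, and put
$$
\Gamma(s)=\sum_{\omega\in[m]^m}\Big(\prod_k\nu_{\omega_k}\Big)(1+\sigma(\omega))\sum_k(\alpha_{\omega_k}-s\beta_{\omega_k}).
$$
Then $\Gamma(\lambda)$ is a positive multiple of $\sum_\omega(1+\sigma(\omega))\,d(\omega)\,e^{-\theta d(\omega)}$.

As $\theta\to\infty$, the terms with $d(\omega)\ge0$ tend to zero. All other terms are nonpositive, and the term for $\omega=(1,\dots,m)$ tends to $-\infty$. We can therefore fix $\theta$ with $\Gamma(\lambda)<0$.

**(C3) Part (b): building the dataset.** Add a type $0$ equal to $(\lambda M,M)$. Give it probability $1/2$, and give each type $r\ge1$ probability $\nu_r/2$. Let $\bar\alpha,\bar\beta$ be the means of the two coordinates. As $M\to\infty$, we have $\bar\alpha/\bar\beta\to\lambda$.

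Suppose that a word has type $0$ in a nonempty set $I$ of positions. Its two scores, divided by $M$, tend to $\lambda F(\mathbf 1_I)$ and $F(\mathbf 1_I)>0$. We can thus fix $M$ so that every such word has $\sigma=-1$ and $\Gamma(\bar\alpha/\bar\beta)<0$.

Let $a,b\in[0,\infty)^K$ have type frequencies that converge to these probabilities as $K\to\infty$. Since $m$ is fixed, the types of $m$ classes sampled without replacement become independent in the limit. By (P1),
$$
\frac{Q(a,b)}K=\frac{|b|}K\,\mathbb E_S\Big[\Big(a_S-\frac{|a|}{|b|}b_S\Big)(1+\sigma_S)\Big]\ \to\ \bar\beta\,2^{-m}\,\Gamma(\bar\alpha/\bar\beta)<0.
$$
Applying (P4) with a fixed $\delta$ proves (b).

**(C4) Part (c).** Let $K=m+1$, and let $G_0$ be the common value of $G$ at the vertices. Index the classes and the inputs by $\mathbb Z_K$, with counting measure. For a nonzero vector $t=(t_0,\dots,t_m)\ge0$, define the dataset $p_l(x)=t_{l-x}/|t|$.

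First suppose that $G(q)>G_0$ for some $q$. Take $t=(1,\varepsilon q)$ and let $\varepsilon\to0$. With probability tending to one, both test samples equal their class indices. The OOD sample then scores $G(q)$, while the score of the ID sample tends to $G_0$. So $\mathcal A\to0$.

Otherwise, $G\le G_0$. Among the $q$ with $G(q)<G_0$, choose one with the smallest support size $r$. Then $2\le r\le m$, and $G=G_0$ on all vectors with smaller support. Take $t=(q,0)$.

Every input has positive likelihood under exactly $r$ classes, almost surely including its own. It scores $G_0$ if the held-out class is one of these, and $G(q)<G_0$ otherwise. The OOD sample therefore scores $G_0$ almost surely. The ID sample ties with probability $(r-1)/m$ and otherwise loses. Hence
$$
\mathcal A=\frac{r-1}{2m}<\frac12.\qquad∎
$$

### C.6 Safety of JointEnergy (Theorem 3.5)

**Summary.** We show that every pair of inputs contributes a nonnegative amount to (P2). The main step compares each likelihood difference with a fixed multiple of the corresponding score difference.

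*Proof.* Replacing $(a,b)$ by $(ca,cb)$ reduces the claim $Q(a,b)\ge0$ to the case $c=1$. As before, we may assume $|b|>0$ and $\lambda=|a|/|b|\ge1$. Put
$$
w_i=\log\frac{1+a_i}{1+b_i},\qquad h=\log\lambda,\qquad \kappa=\int_0^1e^{sh}\,ds,\qquad \phi_i=\mathbb E_S[\operatorname{sgn}w_S\mid i\in S].
$$
Then $\kappa h=\lambda-1$, $\sigma_S=\operatorname{sgn}w_S$, and
$$
Q(a,b)=\rho|b|\sum_i(a_i-\lambda b_i)\phi_i.
$$

**(C1) Ordering the $\phi_i$.** If $w_i\ge w_l$, then replacing $l$ by $i$ in a split cannot decrease $w_S$, so $\phi_i\ge\phi_l$. Since each $\phi_i$ lies in $[-1,1]$, there is a $\gamma\in[-1,1]$ with
$$
(w_i-h)(\phi_i-\gamma)\ge0\quad\text{for all }i.
$$

**(C2) A pointwise identity.** Using $\kappa h=\lambda-1$,
$$
\begin{aligned}
a_i-\lambda b_i-\kappa w_i
&=(1+b_i)(e^{w_i}-e^h)-\kappa(w_i-h)\\
&=(w_i-h)\int_0^1e^{sh}\big[(1+a_i)^{1-s}(1+b_i)^s-1\big]\,ds.
\end{aligned}
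$$
The integral is nonnegative. Together with (C1), this gives
$$
(a_i-\lambda b_i)(\phi_i-\gamma)\ge\kappa\,w_i(\phi_i-\gamma).
$$

**(C3) Summing.** Since $\sum_i(a_i-\lambda b_i)=0$,
$$
\sum_i(a_i-\lambda b_i)\phi_i\ \ge\ \kappa\sum_iw_i(\phi_i-\gamma)
=\frac\kappa\rho\,\mathbb E_S\big[w_S(\operatorname{sgn}w_S-\gamma)\big]\ \ge\ 0,
$$
where the last step uses $\gamma\in[-1,1]$. Thus $Q(a,b)\ge0$ for all $a,b$, and (P2) gives $\mathcal A(J_c;p)\ge1/2$ on every dataset. ∎
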